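# Simultaneous inference of quantile curves under predictive dependence conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit theory for quantile curves of time series is often developed under conditions on the one-step forecast distributions. We ask whether such conditions suffice for simultaneous inference. For a given system of forecasts we find the exact worst-case size of the maximal deviation of the local linear estimate. It is a Fréchet–Hoeffding extreme of the long-run variance, and the Gumbel limit holds for all series with these forecasts only in a degenerate case. In particular, the two main limit theorems of Zhou (2010) fail under their stated assumptions. Studentizing by the true conditional variances does not restore uniform validity. Exact inference is nevertheless possible. We construct a band by smoothing in a clock estimated from the signs of the residuals. Its coverage tends to the nominal level uniformly over a class of arrays that need not be locally stationary, mixing or ergodic. No density is estimated.

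## 1. Introduction

A simultaneous confidence band (SCB) tells which features of a fitted curve should be believed, and its validity rests on how dependence is measured. For independent data see Bickel and Rosenblatt (1973) and Eubank and Speckman (1993). For time series see Wu and Zhao (2007), Zhou (2010), Wu and Zhou (2017) and Karmakar, Richter and Wu (2022), among others.

This paper concerns the $\alpha$th quantile curve $Q(t)$ of the locally stationary model
$$X_i=G(i/n,\mathcal F_i),\qquad \mathcal F_i=(\ldots,\varepsilon_{i-1},\varepsilon_i),\tag{1}$$
where the $\varepsilon_i$ are i.i.d. Quantile estimates depend on the data through indicators, which are discontinuous. Zhou and Wu (2009) placed their dependence conditions on the smoother forecast distribution
$$F(t,x,\mathcal F_i)=\mathbb P\{G(t,\mathcal F_{i+1})\le x\mid\mathcal F_i\},\tag{2}$$
and obtained a central limit theorem and uniform Bahadur representations. Under conditions of the same kind, Zhou (2010) stated a Gumbel limit for the maximal deviation and a normal limit for the integrated squared difference test (ISDT).

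Many different series have the same forecasts. Let $\varepsilon_i,\eta_i$ be independent standard normal variables and
$$X_i=\varepsilon_{i-1}+c_i\varepsilon_i+(1-c_i^2)^{1/2}\eta_i,\tag{3}$$
where $c_i\in[-1,1]$ is any function of the past. The choice $c_i\equiv0$ gives independent data, $c_i\equiv\pm1$ gives moving averages, and $c_i$ may also switch between regimes. The forecast of $X_i$ is always $N(\varepsilon_{i-1},1)$. It is then natural to ask what the forecasts determine about the maximal deviation, and whether an exact band exists under conditions on the forecasts alone.

We give three answers. First, the forecasts determine only an interval $[\sigma_-^2,\sigma_+^2]$ of long-run variances. For every value inside it there is a stationary series with that long-run variance whose maximal deviation is governed by $\sigma_+$. The classical band then has limiting coverage zero. Second, the worst-case coverage still tends to zero after studentization by the true conditional variances. Third, an asymptotically exact band does exist, and local stationarity is not needed for it.

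The sharpest Gaussian approximations for nonstationary series [Mies and Steland (2023), Bonnerjee, Karmakar and Wu (2024)] constrain the physical dependence of the summands themselves. So does recent work on simultaneous quantile inference [Luo and Zhou (2026)]. Merlevède and Rio (2012) constrain conditional laws of pairs of future observations. Under such conditions the partial sums follow a Brownian motion run on a deterministic clock. In our setting the clock is random and may react to the path. To our knowledge no exact SCB for a quantile curve has been available in this situation.

Several ingredients are borrowed. Slowly averaging conditional variances are known to spoil rates in the martingale central limit theorem [El Machkouri and Volný (2004)]. Removing random variance by a time change goes back to Dubins and Schwarz (1965), and was used for parametric inference by Lai and Siegmund (1983) and Choi, Jacewitz and Park (2016). Our clock is a running block variance in the manner of Carlstein (1986) and Bonnerjee, Karmakar and Wu (2024). Inverting sign statistics to avoid density estimation is classical; see Dümbgen and Johns (2004) and Li, Lei and Wu (2026).

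Section 2 introduces the estimator and the local variance. Section 3 states the assumptions and results, and Section 4 contains the proofs.

## 2. Preliminaries

Write $\|V\|_q=(\mathbb E|V|^q)^{1/q}$. The letters $c,C$ denote positive constants whose values may change. Fix $\alpha,\beta\in(0,1)$ and put $\gamma=-\log(1-\beta)$. The kernel $K\in\mathcal C^1[-1,1]$ is a symmetric density with support $[-1,1]$ and $K(\pm1)=0$. Define
$$\phi=\int K^2,\qquad \mathfrak C=\phi^{-1}\int (K')^2,\qquad \lambda(z)=\pi^{-1}\mathfrak C^{1/2}e^{-z^2/2}.$$

### 2.1. Local linear quantile estimator

Let $\psi(x)=\alpha-I\{x\le0\}$, $\rho(x)=x\psi(x)$ and $t_i=\min(i/n,1)$. For a bandwidth $b=b_n$ set
$$h=nb,\qquad K_i(t)=K((t_i-t)/b),\qquad \mathcal T_n=[b,1-b].$$
The estimate $\hat Q(t)=\hat Q_b(t)$ is the value at $t$ of a linear function $P$ minimizing $\sum_{i\le n}K_i(t)\rho(X_i-P(t_i))$.

### 2.2. The dependence measure and the local variance

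Following Wu (2005), let $\delta_F(k,q)$ be the supremum over $(t,x)$ of the $\mathcal L^q$ norm of the change in $F(t,x,\mathcal F_k)$ when $\varepsilon_0$ is replaced by an independent copy.

We also consider general triangular arrays. For each $n$, the row $(X_i)_{i\ge1}$ is adapted to a filtration $(\mathcal F_i)_{i\in\mathbb Z}$, and $X_1,\ldots,X_n$ are observed. In model (1) we take $X_i=G(t_i,\mathcal F_i)$ for all $i\geq 1$. Put $e_i=X_i-Q(t_i)$ and $\psi_i=\psi(e_i)$. The martingale decomposition of Gordin (1969) is
$$R_i=\sum_{k\ge1}\mathbb E(\psi_{i+k}\mid\mathcal F_i),\qquad D_i=\psi_i+R_i-R_{i-1},\qquad v_i=\mathbb E(D_i^2\mid\mathcal F_{i-1}).\tag{4}$$
The $D_i$ are martingale differences. We call the random variable $v_i$ the local variance.

## 3. Main results

### 3.1. Assumptions

Zhou (2010) imposes the following conditions on (1).

- **(A1)** The density $f(t,x)$ of $G(t,\mathcal F_0)$ is Lipschitz in $(t,x)$, and $\inf_tf(t,Q(t))>0$.
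- **(A2)** The long-run standard deviation $\sigma(t)$ of $I\{G(t,\mathcal F_i)\le Q(t)\}$ is Lipschitz and positive on $[0,1]$.
- **(A3)** $\|G(t,\mathcal F_0)-G(s,\mathcal F_0)\|_q\le C|t-s|$ for some $q\ge1$.
- **(A4)** The first three $x$-derivatives of $F$ have summable dependence measures in $\mathcal L^4$.
- **(A5)** $\delta_F(k,4)=O(\chi^k)$ for some $\chi\in(0,1)$.
- **(A6)** $\partial F/\partial x$ is bounded.

Our band needs less. Fix an integer $r\ge1$, constants $c_0,C_0>0$ and $\chi\in(0,1)$, and a sequence $\epsilon_k$ that decreases faster than every power of $k$. Let $\mathcal P_n$ be the class of rows with the following properties.

- **(C1)** $Q\in\mathcal C^r[0,1]$, $|Q^{(r)}|\le C_0$ and $\mathbb P(e_i\le0)=\alpha$. Each $e_i$ has a density that is at most $C_0$ everywhere and at least $c_0$ on $[-c_0,c_0]$.
- **(C2)** $\sup_x\|\mathbb P(X_i\le x\mid\mathcal F_j)-\mathbb P(X_i\le x)\|_1\le C_0\chi^{i-j}$ for $j<i$.
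- **(C3)** $\mathbb P\{k^{-1}\sum_{i=j+1}^{j+k}v_i\notin[c_0,C_0]\}\le\epsilon_k$ for $0\le j<j+k\le n$.

Condition (C1) allows the error law to change at every step. Condition (C2) bounds the $\alpha$-coefficient of Dedecker and Prieur (2005), which involves one future observation at a time. Condition (C3) bounds local averages of $v_i$ but does not require them to converge.

**Proposition 1.** *In model (1), let $Q\in\mathcal C^r[0,1]$ and assume (A1), (A3) and (A5). Then (C1)–(C3) hold for all large $n$, with constants that do not depend on $n$.*

### 3.2. Simultaneous confidence bands

In Sections 3.2 and 3.3 the series is stationary, so $Q$, $\sigma$ and the density value $f=f(Q)$ are constants. We assume there that $n^{\iota-1/2}\le b\le n^{-\iota}$ for some $\iota>0$. Define
$$\Delta_n=(h/\phi)^{1/2}f\sup_{t\in\mathcal T_n}|\hat Q(t)-Q|,\qquad u_n=\Big(2\log\frac{\mathfrak C^{1/2}}{\pi\gamma b}\Big)^{1/2}.$$
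Theorem 1 of Zhou (2010) asserts, in an equivalent form, that (A1)–(A6) imply
$$\mathbb P(\Delta_n\le\sigma u_n)\to1-\beta\tag{5}$$
for a range of bandwidths that includes $n^{-1/5}$.

Fix the forecast system $F(x,\mathcal F_i)$ of a stationary series satisfying (A1) and (A4)–(A6). Enlarge each $\varepsilon_i$ by further i.i.d. components, independent of $(\varepsilon_j)$, and call the enlarged past $\mathcal F_i'$. A *version* is a stationary series $X_i=G'(\mathcal F'_i)$ with
$$\mathbb P(X_{i+1}\le x\mid\mathcal F_i')=F(x,\mathcal F_i).$$
Vector innovations can be coded as real ones, so each version has the form (1). For a version, (4) is computed with $\mathcal F_i'$.

The variables $p_i=F(Q,\mathcal F_i)$, $R_i$ and $H_i=R_i-\mathbb E(R_i\mid\mathcal F_{i-1})$ are the same for all versions. Let $\kappa_i$ be the conditional quantile function of $H_i$ given $\mathcal F_{i-1}$. With $p=p_{i-1}$, define
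$$v_i^+=p(1-p)+\int_0^1\kappa_i^2-2\int_0^{p}\kappa_i,\qquad v_i^-=p(1-p)+\int_0^1\kappa_i^2-2\int_{1-p}^1\kappa_i,\tag{6}$$
and put $\sigma_\pm^2=\mathbb Ev_1^\pm$.

**Theorem 1.**

*(i) Every version satisfies (A1)–(A6), has $0<\sigma_-\le\sigma\le\sigma_+$, and obeys*
$$\Delta_n/\sqrt{2\log(1/b)}\le\sigma_++o_{\mathbb P}(1).$$

*(ii) If $\sigma_-=\sigma_+$, then (5) holds for every version.*

*(iii) If $\sigma_-<\sigma<\sigma_+$, there is a version, not depending on $n$, with long-run variance $\sigma^2$ and*
$$\Delta_n/\sqrt{2\log(1/b)}\to\sigma_+\quad\text{in probability}.$$
*For this version the probability in (5) tends to zero.*

**Remark 1.** Suppose $0<p_0<1$ almost surely. By (6), $\sigma_-=\sigma_+$ if and only if $H_1=0$, that is, if and only if $(p_i)$ has long-run variance zero. Thus (iii) is the usual case.

For the median in (3), let $\Phi$ be the standard normal distribution function. Then $p_i=\Phi(-\varepsilon_i)$ and $H_i=\Phi(\varepsilon_i)-1/2$, so
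$$v_i^-=\tfrac1{12},\qquad v_i^+=\tfrac1{12}+2p_{i-1}(1-p_{i-1}),\qquad \sigma_-^2=\tfrac1{12},\qquad\sigma_+^2=\tfrac5{12}.$$
The classical band can therefore be too narrow by any factor less than $\sqrt5$, although $X_{i+2}$ is independent of $\mathcal F_i'$.

**Remark 2.** The proof in Zhou (2010) applies a Gaussian approximation that needs geometric decay of the dependence measure of the indicators. Condition (A5) controls only their conditional expectations. That step is justified if the decay is added as a hypothesis. The added hypothesis holds for contracting recursions and for linear processes with geometrically decaying coefficients, so those examples are not affected.

#### 3.2.1. Local studentization

One might hope to repair the band by estimating the variance locally. The next theorem shows that even exact knowledge of the $v_i$ is not enough.

**Theorem 2.** *Consider the median and the forecast system of (3). For every $A\in\mathbb R$,*
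$$\inf_{\rm versions}\mathbb P\bigg\{\sup_{t\in\mathcal T_n}\frac{hf\,|\hat Q(t)-Q|}{(\sum_iK_i^2(t)v_i)^{1/2}}\le\sqrt{2\log(1/b)+A}\bigg\}\to0 .$$

The theorem covers critical values simulated from independent $N(0,v_i)$ variables, given $(v_i)$. Indeed $1/12\le v_i\le7/12$, so Rice's inequality bounds such critical values by $\sqrt{2\log(1/b)+A}$ for some $A$. The failure arises because the variance in the second half of a window can react to the signs in the first half.

### 3.3. The integrated squared difference test

Let $K^*(x)=2K(x)-K(x/\sqrt2)/\sqrt2$, $\phi^*=\int(K^*)^2$ and
$$T_n^*=\int_{\sqrt2b}^{1-\sqrt2b}\{2\hat Q_b(t)-\hat Q_{\sqrt2b}(t)-Q\}^2\,dt.$$
Theorem 3 of Zhou (2010) asserts that the statistic below is asymptotically normal, for instance when $b=n^{-2/9}$.

**Theorem 3.** *If $\sigma_-<\sigma<\sigma_+$, there is a version, not depending on $n$, with long-run variance $\sigma^2$ and*
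$$n\sqrt b\,T_n^*-b^{-1/2}\phi^*\sigma^2/f^2\to+\infty\quad\text{in probability}.$$

For this series the test with the true $\sigma$ and $f$ rejects a correct hypothesis with probability tending to one.

### 3.4. An exact band

We return to general arrays. Let $g=n^{-1/(2r+1)}$, $m=\lceil h^{1/2}\rceil$, $a_0=\lceil b^{-1/4}\rceil$ and $a=a_0^2$. The band is computed as follows.

1. For $t\in[0,1]$, let $\tilde P_t$ minimize $\sum_{i\le n}K((t_i-t)/g)\rho(X_i-P(t_i))$ over polynomials $P$ of degree less than $r$.
2. Cut $\{1,\ldots,n\}$ into consecutive blocks of length $m$, the last possibly shorter. Let $\hat Y_l$ be the sum of $\psi(X_i-\tilde P_{t_i}(t_i))$ over block $l$. Let $\hat\tau$ be the function on $[0,1]$ that starts at zero and increases linearly by $\hat Y_l^2$ over $[t_{(l-1)m},t_{lm}]$.
3. Put $w_i(t)=K(\{\hat\tau(t_i)-\hat\tau(t)\}/h)$ and $\hat{\mathcal T}_n=\{t:h\le\hat\tau(t)\le\hat\tau(1)-h\}$.
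4. Let $d(t)$ be the length of $\{s\in[0,t]:\hat\tau(s)>\hat\tau(t)-ah\}$. Set
$$u(t)=\Big(2\log^+\frac{a\,\mathfrak C^{1/2}}{\pi\gamma\,d(t)}\Big)^{1/2}.$$
5. For $t\in\hat{\mathcal T}_n$, report
$$\mathcal I(t)=\Big\{y:\Big|\sum_{i\le n}w_i(t)\,\psi\big(X_i-\tilde P_t(t_i)+\tilde P_t(t)-y\big)\Big|\le u(t)\sqrt{\phi h}\Big\}.\tag{7}$$

The sum in (7) is monotone in $y$. Hence $\mathcal I(t)$ is an interval determined by two weighted order statistics.

**Theorem 4.** *Assume $n^{\iota-1}\le b\le n^{-\iota}g$ for some $\iota>0$. Then*
$$\sup_{\mathcal P_n}\big|\mathbb P\{Q(t)\in\mathcal I(t)\text{ for all }t\in\hat{\mathcal T}_n\}-(1-\beta)\big|\to0.$$
*Moreover, with probability tending to one uniformly over $\mathcal P_n$, we have $\hat{\mathcal T}_n\supset[Cb,1-Cb]$ and*
$$\sup_{t\in\hat{\mathcal T}_n}\ \sup_{y\in\mathcal I(t)}|y-Q(t)|\le C\Big(\frac{\log n}{nb}\Big)^{1/2}.$$

By Proposition 1, the band is asymptotically exact under the model assumptions of Zhou (2010), with (A2), (A4) and (A6) omitted. Its width has the classical order, and the exponent can be made arbitrarily close to the optimal $r/(2r+1)$.

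**Remark 3.** Step 3 gives every window the same accumulated variance, which removes the effect in Theorem 2. The number of windows is then random and may react to earlier excursions. Step 4 deals with this by spending the error probability evenly in calendar time, using only the past speed of the clock. If $v_i\equiv\sigma^2$, the windows have calendar bandwidth about $b/\sigma^2$, and after an initial stretch $u(t)$ is the classical critical value for that bandwidth. All results here are asymptotic; finite-sample accuracy is not studied.

## 4. Proofs

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. We write $V\prec B$, or $V=O_\prec(B)$, if $|V|\le n^\epsilon B$ w.o.p. for every $\epsilon>0$. These statements are uniform over indices and over $\mathcal P_n$. They therefore hold simultaneously for polynomially many indices.

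By (C2), $\|\mathbb E(\psi_i\mid\mathcal F_j)\|_q\le(C_0\chi^{i-j})^{1/q}$. Thus $R_i$, $D_i$ and $v_i$ have bounded moments of every order. By Burkholder's inequality, a sum of $k$ martingale differences whose $\mathcal L^q$ norms are $O(B)$ for each $q$ is $O_\prec(B\sqrt k)$. With $S_k=\sum_{i\le k}\psi_i$, we obtain
$$S_k-\sum_{i\le k}D_i\prec1,\qquad S_k-S_j\prec|k-j|^{1/2}.\tag{8}$$
Since $K(\pm1)=0$, for any $x_1\le\cdots\le x_n$,
$$\sum_{i\le n}K(x_i)\psi_i=-\int_{-1}^1K'(x)\,S_{\#\{i:\,x_i\le x\}}\,dx.\tag{9}$$
In particular, replacing $\psi_i$ by $D_i$ in a kernel sum costs $O_\prec(1)$.

In model (1), call an adapted array $(Y_i)$ *geometrically stable* if, for each $q$, its $\mathcal L^q$ norms are bounded and replacing $\varepsilon_{i-k}$ by an independent copy changes $Y_i$ by at most $C_q\chi_q^k$ in $\mathcal L^q$, where $\chi_q<1$. Sums, products, lags, Lipschitz maps and $\mathbb E(\cdot\mid\mathcal F_{i-1})$ preserve this property. Decomposition into martingale projections gives, as in Wu (2007),
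$$\Big\|\sum_iw_i(Y_i-\mathbb EY_i)\Big\|_q\le C_q\Big(\sum_iw_i^2\Big)^{1/2}\tag{10}$$
for deterministic weights $w_i$.

**Proof of Proposition 1.** A Lipschitz density is bounded, so (A1) gives (C1). Condition (C2) follows from (A5), because $\mathbb P(X_i\le x\mid\mathcal F_j)=\mathbb E\{F(t_i,x,\mathcal F_{i-1})\mid\mathcal F_j\}$.

The bounded array $p_i=F(t_{i+1},Q(t_{i+1}),\mathcal F_i)$ is geometrically stable. So is $R_i=\sum_{k\ge0}\mathbb E(\alpha-p_{i+k}\mid\mathcal F_i)$, since replacing $\varepsilon_{i-l}$ changes the $k$th term by $O(\chi_q^{k+l})$. Put $\Xi_i=\operatorname{dist}(\alpha+R_i-R_{i-1},\mathbb Z)$. As $\alpha-\psi_i$ is an integer,
$$\mathbb E(\Xi_i^2\mid\mathcal F_{i-1})\le v_i\le2+2\,\mathbb E\{(R_i-R_{i-1})^2\mid\mathcal F_{i-1}\}.$$
Both bounds are geometrically stable. By (10), (C3) follows once we find a fixed $k$ such that $\sum_{i=j+1}^{j+k}\mathbb E\Xi_i\ge c$ for all $j$ and all large $n$.

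We use the exponentiation argument for integer-valued cocycles [see Halász (1976)]. With $\omega_j=\exp(2\pi\mathrm iR_j)$,
$$|e^{2\pi\mathrm ik\alpha}\omega_{j+k}\bar\omega_j-1|\le2\pi\sum_{i=j+1}^{j+k}\Xi_i.$$
Geometric stability gives $|\mathbb E\omega_{j+k}\bar\omega_j-\mathbb E\omega_{j+k}\mathbb E\bar\omega_j|\le1/8$ for large $k$. Fix such a $k$ with $\cos(2\pi k\alpha)\le1/2$. This is possible because these cosines have Cesàro mean zero.

The variable $R_{j+k}$ has the law of the series defining $R_j$ with every time argument $t_i$ replaced by $t_{i+k}$. By (A3), the bounded density and the continuity of $Q$, this replacement changes each term by $o(1)$ in $\mathcal L^1$, uniformly in $j$. The tails of both series are uniformly geometric. Hence $\mathbb E\omega_{j+k}-\mathbb E\omega_j\to0$ uniformly in $j$. Taking expectations and real parts yields $2\pi\sum\mathbb E\Xi_i\ge1-\frac12-\frac18-o(1)$. ∎

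**Lemma 1.** *Assume (C1) and (C2). Let $\varphi_1,\ldots,\varphi_n$ be deterministic functions with $|\varphi_i|\le1$ and total variation at most $2$. Then*
$$\sum_i\{\varphi_i(e_i)-\mathbb E\varphi_i(e_i)\}\prec1+\Big(\sum_i\mathbb E|\varphi_i(e_i)|\Big)^{1/2}.$$
*In particular, $\#\{i\in I:|e_i|\le\delta\}\prec1+\delta|I|$ for every interval $I$ of indices.*

*Proof.* Let $l=\lceil\log^2n\rceil$, and let $\varphi$ be $\varphi_i$ or $|\varphi_i|$. Integration by parts and (C2) give $\|\mathbb E\{\varphi(e_i)\mid\mathcal F_{i-l}\}-\mathbb E\varphi(e_i)\|_1\le2C_0\chi^l$. So w.o.p. all these differences are at most $1/n$ in absolute value.

Within a residue class modulo $l$, the variables $\varphi_i(e_i)-\mathbb E\{\varphi_i(e_i)\mid\mathcal F_{i-l}\}$ are bounded martingale differences. Their predictable variation is w.o.p. at most $1+\sum\mathbb E|\varphi_i(e_i)|$. Apply the inequality of Freedman (1975) to each class. ∎

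**Lemma 2.** *(i) Assume (C1) and (C2), and let $P_t$ be the Taylor polynomial of $Q$ at $t$ of degree $r-1$. The coefficients of $x\mapsto(\tilde P_t-P_t)(t+gx)$ are $O_\prec((ng)^{-1/2})$, simultaneously for $t\in[0,1]$.*

*(ii) In the setting of Section 3.2, uniformly over versions,*
$$\sup_{t\in\mathcal T_n}\Big|hf\{\hat Q(t)-Q\}-\sum_iK_i(t)\psi_i\Big|\prec h^{3/8}.$$

*Proof.* We use convexity, as in Pollard (1991). The identity of Knight (1998) is
$$\rho(e-y)-\rho(e)=-y\psi(e)+\Gamma(e,y),\qquad\Gamma(e,y)=\int_0^y(I\{e\le s\}-I\{e\le0\})\,ds.$$
Here $0\le\Gamma\le|y|I\{|e|\le|y|\}$, and $\Gamma(\cdot,y)$ has total variation $2|y|$. Also $c_0y^2/2\le\mathbb E\Gamma(e_i,y)\le C_0y^2/2$ for $|y|\le c_0$.

For (i), put $N=ng$, $x_i=(t_i-t)/g$ and $z_i=(1,x_i,\ldots,x_i^{r-1})^\top$. Let $y_i=\theta^\top z_i-(Q-P_t)(t_i)$. When $|x_i|\le1$, the Taylor remainder is $O(g^r)=O(N^{-1/2})$. The coefficient vector minimizes the convex function
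$$\mathcal L_t(\theta)=\sum_iK(x_i)\{\rho(e_i-y_i)-\rho(e_i)\}.$$
Let $\delta=n^\epsilon N^{-1/2}$ with $\epsilon$ small. For $|\theta|\le\delta$, Lemma 1 gives
$$\sum_iK(x_i)y_i\psi_i\prec n^\epsilon,\qquad\sum_iK(x_i)\{\Gamma(e_i,y_i)-\mathbb E\Gamma(e_i,y_i)\}\prec n^{3\epsilon/2}N^{-1/4}.\tag{11}$$
Both sums are Lipschitz in $(t,\theta)$ with constants polynomial in $n$. A grid argument therefore makes (11) simultaneous in $(t,\theta)$.

The eigenvalues of $\Sigma_t=\sum K(x_i)z_iz_i^\top$ are at least $cN$. Hence w.o.p. $\mathcal L_t(\theta)\ge cn^{2\epsilon}>\mathcal L_t(0)$ whenever $|\theta|=\delta$. By convexity every minimizer has norm less than $\delta$. This proves (i).

For (ii), repeat the argument with bandwidth $b$, degree one, $N=h$ and no Taylor remainder. Now $\mathbb E\Gamma(e_i,y)=fy^2/2+O(|y|^3)$. On $|\theta|\le\delta$ we thus have
$$\mathcal L_t(\theta)=-\theta^\top U_t+\tfrac f2\theta^\top\Sigma_t\theta+O_\prec(n^{3\epsilon}h^{-1/4}),\qquad U_t=\sum_iK_i(t)z_i\psi_i.$$
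The minimizer of $\mathcal L_t$ and the minimizer $(f\Sigma_t)^{-1}U_t$ of the quadratic both lie in this ball w.o.p. Comparing values at these two points shows that their distance is $O_\prec(h^{-5/8})$, since $\epsilon$ is arbitrary. Finally, $\Sigma_t/h=\operatorname{diag}(1,\int x^2K)+O(1/h)$ on $\mathcal T_n$. ∎

**Lemma 3.** *Assume (C1) and (C2), and let $w_i$ be bounded deterministic weights. On a richer space there are a filtration $(\mathcal G_s)$, a $(\mathcal G_s)$-Brownian motion $W$ and stopping times $0=T_0\le\cdots\le T_n$ such that*
$$\sum_{i\le k}w_iD_i=W(T_k),\qquad T_k-T_j-\sum_{i=j+1}^kw_i^2v_i\prec(k-j)^{1/2}.$$

*Proof.* Apply the Skorokhod embedding [Hall and Heyde (1980), Theorem A.1] to the martingale in its own filtration. It gives $W$ and $(T_i)$ such that $\|T_i-T_{i-1}\|_q\le C_q\|w_iD_i\|_{2q}^2$ and the variables $T_i-T_{i-1}-w_i^2D_i^2$ are martingale differences. On the original space, $w_i^2(D_i^2-v_i)$ are martingale differences. Apply Burkholder's inequality to each sequence. Then join the two spaces so that they are conditionally independent given $(w_iD_i)$. ∎

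Extend $W$ independently to negative times. We shall use the bound $W(s)-W(s')\prec1+|s-s'|^{1/2}$, which holds simultaneously for $|s|,|s'|\le n^2$. If $(v_i)$ is geometrically stable with mean $\sigma^2$, then (8), (10) and Lemma 3 give
$$\max_{k\le N}|S_k-W(\sigma^2k)|\prec N^{1/4},\qquad N\le n.\tag{12}$$
Define
$$Z(y)=-(\phi h)^{-1/2}\int_{-1}^1K'(x)W(h(y+x))\,dx.\tag{13}$$
This is a stationary Gaussian process with unit variance. The variable $Z(y)$ depends only on the increments of $W$ in $[h(y-1),h(y+1)]$. The correlation function is nonnegative and equals $1-\mathfrak Cy^2/2+o(y^2)$ near zero.

**Lemma 4.** *Let $z\to\infty$. If $L>0$ is fixed, or if $L\to\infty$ with $L\lambda(z)=O(1)$, then*
$$\mathbb P\Big(\sup_{[0,L]}|Z|>z\Big)=(1+o(1))(1-e^{-L\lambda(z)}).$$

*Proof.* For fixed $L$, Theorem 12.2.9 of Leadbetter, Lindgren and Rootzén (1983) gives $\mathbb P(\sup_{[0,L]}Z>z)\sim L\lambda(z)/2$. Since $\operatorname{var}\{Z(y)-Z(y')\}\le2$, Borell's inequality shows that $Z$ and $-Z$ both exceed $z$ with probability $o(\lambda(z))$.

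For growing $L$, use intervals of fixed length $L_0$ separated by gaps of length $2$. The suprema over these intervals are independent, and the remaining set contributes at most $CL\lambda(z)/L_0$. Let $L_0\to\infty$. ∎

**Proof of Theorem 1.** Write $I_i=I\{X_i\le Q\}$. From (4), $D_i=p_{i-1}-I_i+H_i$, and so
$$v_i=p_{i-1}(1-p_{i-1})+\int_0^1\kappa_i^2-2\,\mathbb E(I_iH_i\mid\mathcal F'_{i-1}).$$
Among events of conditional probability $p_{i-1}$, the last expectation is smallest on the lower tail of $H_i$ and largest on its upper tail. Hence $v_i^-\le v_i\le v_i^+$. Also $\sigma^2=\mathbb Ev_1$, because $S_k-\sum_{i\le k}D_i$ is bounded in $\mathcal L^2$.

Both extremes are attained. Let $U_i$ be the conditional probability integral transform of $H_i$, with ties broken by an extra uniform component of the innovation. Then $U_i$ is uniform, independent of $\mathcal F'_{i-1}$, and $H_i=\kappa_i(U_i)$. The series
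$$X_i^+=F^{-1}(U_i,\mathcal F_{i-1}),\qquad X_i^-=F^{-1}(1-U_i,\mathcal F_{i-1})$$
are versions with local variances $v_i^+$ and $v_i^-$. Proposition 1 applied to $X^-$ gives $\sigma_->0$. Thus every version satisfies (A2). Condition (A3) is trivial, and the other conditions depend only on $F$.

The sequences $v_i^\pm$ are geometrically stable. To see this, mark by a star the effect of replacing one past innovation. The quantile coupling minimizes $\mathcal L^2$ distance, so $\int(\kappa_i-\kappa_i^*)^2$ is at most the conditional second moment of $H_i-H_i^*$ given both pasts. Changing the limit of integration in (6) costs at most $2|p-p^*|^{1/2}(\int\kappa_i^2)^{1/2}$. Hölder's inequality gives the claim.

(i) Fix $\epsilon\in(0,1)$. By (10), w.o.p. $\sum K_i^2(t)v_i\le(1+\epsilon/2)\phi h\sigma_+^2$. Lemma 3 with $w_i=K_i(t)$ and the reflection principle give
$$\mathbb P\Big\{\Big|\sum_iK_i(t)D_i\Big|>(1+2\epsilon)\sigma_+\sqrt{2\phi h\log(1/b)}\Big\}=o(b^{1+\epsilon}).$$
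Take a union bound over a grid of mesh $b^{1+\epsilon}$. By (8) and (9), the kernel sum oscillates between grid points by $O_\prec(1+(hb^\epsilon)^{1/2})$, which is $o_{\mathbb P}(\sqrt h)$. Lemma 2(ii) completes the proof of (i).

(ii) Here $v_i=v_i^+$, so (12) applies. By (9) and Lemma 2(ii), $\Delta_n/\sigma$ differs by $O_\prec(n^{-c})$ from the supremum of a copy of $|Z|$ over an interval of length $1/b-2$. Since $\lambda(u_n)=\gamma b$, Lemma 4 gives (5).

(iii) Let $\varpi_k=1/\{k\log^2(k+1)\}$. Add to the innovations i.i.d. nonnegative integers $L_i$ with $\mathbb P(L_i\ge k)=1-e^{-\mu\varpi_k}$ for $k\ge1$. Put
$$\xi_i=I\{L_{i-k}\ge k\text{ for some }k\ge1\}.\tag{14}$$
Then $\vartheta=\mathbb E\xi_i=1-\exp(-\mu\sum\varpi_k)$ takes every value in $(0,1)$ as $\mu$ varies. Since $\xi_i$ is predictable, $X_i=\xi_iX_i^++(1-\xi_i)X_i^-$ is a version. Choose $\mu$ so that its long-run variance $\vartheta\sigma_+^2+(1-\vartheta)\sigma_-^2$ equals $\sigma^2$.

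Cut $\{1,\ldots,n\}$ into blocks of length $\lceil4h\rceil$. Select a block if $L_j\ge\lceil4h\rceil$ for one of its first $\lfloor h\rfloor$ indices $j$. Blocks are selected independently, each with probability at least $c/\log^2n$. The number $N$ of selected blocks therefore satisfies $\log N/\log(1/b)\to1$ in probability.

Each selected block contains a full kernel window on which $X=X^+$. Apply (12) to $X^+$, which is independent of $(L_j)$. Given $(L_j)$, the $N$ kernel sums are independent $N(0,\phi h\sigma_+^2)$ variables, up to errors $O_\prec(n^{1/4})$. Their maximum is $(\sigma_++o_{\mathbb P}(1))\sqrt{2\phi h\log(1/b)}$. Together with Lemma 2(ii) and part (i), this proves (iii). ∎

For Theorem 2 we need a Gaussian lemma. Let $B$ be a two-sided Brownian motion, and let $B^-$ be its restriction to negative times. Fix distinct numbers $s_1,\ldots,s_J\in[1/2,1]$. Let $\varphi_{j,x}$ be the function
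$$y\mapsto K(y-x)\big(\tfrac12I\{y<0\}+s_jI\{y\ge0\}\big),$$
normalized in $L^2(\mathbb R)$. For $u\geq2$ put $\mathcal X_u=[0,1/2]\cap u^{-1}\mathbb Z$ and
$$\Pi_j=\mathbb P\Big(\max_{x\in\mathcal X_u}\int\varphi_{j,x}\,dB>u\ \Big|\ B^-\Big).$$

**Lemma 5.** *There is $c_K>0$, depending only on $K$, such that $\mathbb E\max_j\Pi_j\ge(c_KJ-o(1))e^{-u^2/2}$ as $u\to\infty$.*

*Proof.* Fix $j$, and let $\varrho$ be the inner product of $\varphi_{j,x}$ and $\varphi_{j,x'}$. The multiplier lies in $[1/2,1]$, so
$$1-\varrho^2\ge c\min_{s\in\mathbb R}\int\{K(y-x)-sK(y-x')\}^2dy\ge c|x-x'|^2.$$
Write $\bar\Phi=1-\Phi$. The two integrals both exceed $u$ with probability at most
$$\bar\Phi\big(u\sqrt{2/(1+\varrho)}\big)\le\bar\Phi(u)e^{-u^2(1-\varrho)/4}.$$
The number $N$ of exceedances on $\mathcal X_u$ therefore satisfies $\mathbb EN^2\le C\,\mathbb EN$. Also $\mathbb EN\ge ce^{-u^2/2}$. The second moment inequality gives $\mathbb E\Pi_j\ge c_Ke^{-u^2/2}$.

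Let $\varphi^-_{j,x}$ be the restriction of $\varphi_{j,x}$ to $y<0$. The left endpoint of its support determines $x$, and its norm then determines $j$. By compactness there is $\delta>0$ such that $\|\varphi^-_{j,x}-\varphi^-_{k,x'}\|_{L^2}\ge\delta$ for $j\ne k$ and $x,x'\in[0,1/2]$.

The conditional Chernoff bound gives
$$\Pi_j\le e^{-u^2/2}\sum_{x\in\mathcal X_u}\Lambda_{j,x},\qquad\Lambda_{j,x}=\exp\Big(u\int\varphi^-_{j,x}\,dB-\frac{u^2}2\|\varphi_{j,x}^-\|_{L^2}^2\Big).$$
For $j\ne k$, direct calculation gives $\mathbb E(\Lambda_{j,x}\Lambda_{k,x'})^{1/2}\le e^{-u^2\delta^2/8}$. Hence
$$\mathbb E\min(\Pi_j,\Pi_k)\le\mathbb E(\Pi_j\Pi_k)^{1/2}\le u^2e^{-u^2\delta^2/8}e^{-u^2/2}.$$
The lemma follows from $\max_j\Pi_j\ge\sum_j\Pi_j-\sum_{j<k}\min(\Pi_j,\Pi_k)$. ∎

**Proof of Theorem 2.** Fix $J$ and distinct $c^{(1)},\ldots,c^{(J)}\in(0,1]$. With $c_i\equiv c^{(j)}$, the series (3) is Gaussian and $1$-dependent, with lag-one correlation $c^{(j)}/2$. Its signs have long-run variance $s_j^2=\frac14+\pi^{-1}\arcsin(c^{(j)}/2)$. Its local variance $v_i$ is a bounded function of $\varepsilon_{i-1}$. Put $u^2=2\log(1/b)+A+1$ and $N=\lceil2h\rceil$.

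Add to each innovation a Bernoulli$(1/N)$ mark and a uniform variable. Whenever a mark one follows $2N$ marks zero, call the next $2N$ indices a cell. Cells are disjoint. Two cell-starting events are either mutually exclusive or independent, so the variance of the number of cells is at most its mean. Thus, with probability tending to one, at least $c/b$ cells lie in $\{1,\ldots,n\}$.

Set $c_i=0$ outside the second halves of cells. To define $c_i$ on a second half, relabel the cell as $-N+1,\ldots,N$. The signs in the first half are i.i.d. By (12), applied backwards in time, their partial sums can be coupled with the increments of $\frac12\sqrt hB^-(\cdot/h)$, with error $O_\prec(h^{1/4})$. By the transfer theorem [Kallenberg (2002), Theorem 6.10], we may take $B^-$ to be a function of these signs and of the uniform variable at index $0$. Let $j^*$ be the first maximizer of $\Pi_j(B^-)$, and set $c_i=c^{(j^*)}$ for $1\le i\le N$. This rule is predictable and commutes with shifts, so it defines a version.

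For a fixed choice $j$, the second half involves only $\varepsilon_0,\varepsilon_1,\ldots$ and $\eta_1,\eta_2,\ldots$. It is therefore independent of $B^-$. By (12), its partial sums can be coupled with $s_j\sqrt hB(\cdot/h)$ on positive times, independently of $B^-$. By (9) and (10), on $\{j^*=j\}$,
$$\frac{\sum_iK(i/h-x)\psi_i}{\{\sum_iK^2(i/h-x)v_i\}^{1/2}}=\int\varphi_{j,x}\,dB+O_\prec(h^{-1/4}),\qquad x\in\mathcal X_u.$$
By Lemma 5, for large $n$ the left side exceeds $(u^2-1/2)^{1/2}$ for some $x$ with probability at least $c_AJb$. Here $c_A>0$ does not depend on $J$.

Given the marks, these events are independent across cells, because each involves only innovations within its cell. By Lemma 2(ii), the infimum in the theorem has upper limit at most $\exp(-c\,c_AJ)$. Let $J\to\infty$. ∎

**Proof of Theorem 3.** Use (14) with the roles exchanged, so that $X_i=\xi_iX_i^-+(1-\xi_i)X_i^+$. Choose $\mu$ so that $\sigma^2=\sigma_+^2-\vartheta(\sigma_+^2-\sigma_-^2)$. Write $K_i^*(t)=K^*((t_i-t)/b)$. Lemma 2(ii), (8) and (9) give
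$$hf^2T_n^*=h^{-1}\int_{\sqrt2b}^{1-\sqrt2b}\Big(\sum_iK_i^*(t)D_i\Big)^2dt+O_\prec(h^{-1/8}).$$
Along a progression of $t$ with step $3b$, the variables $(\sum K_i^*(t)D_i)^2-\sum K_i^*(t)^2v_i$ are martingale differences with $\mathcal L^2$ norm $O(h)$. Integrating over the starting point shows that their integral is $O_{\mathbb P}(h\sqrt b)$. Next apply (10) to $v_i^\pm$, conditionally on $(\xi_i)$. With $\bar\xi=n^{-1}\sum_{i\le n}\xi_i$, we obtain
$$hf^2T_n^*-\phi^*\sigma^2=\phi^*(\sigma_+^2-\sigma_-^2)(\vartheta-\bar\xi)+O_{\mathbb P}(n^{-c}).$$
Since $b^{-1/2}/\log n\to\infty$, it suffices to show that $\vartheta-\bar\xi\ge c/\log n$ with probability tending to one.

Let $N=\lfloor n/\log^{3/2}n\rfloor$, and define $\xi_i'$ by (14) with $k\le N$. Then
$$\mathbb P(\xi_i\ne\xi_i'\text{ for some }1\le i\le n)\le Cn\varpi_N+C\sum_{k>N}\varpi_k\to0,$$
and $\vartheta-\mathbb E\xi_i'\ge c\sum_{k>N}\varpi_k\ge c/\log n$. Moreover,
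$$\mathbb P(\xi_0'=\xi_k'=0)=\mathbb P(\xi'_0=0)^2\exp\Big(\mu\sum_{k<l\le N}\varpi_l\Big).$$
So the covariance at lag $k$ is at most $C/\log(k+2)$, and it vanishes for $k\ge N$. The average of the $\xi_i'$ therefore has variance $O(N/(n\log n))=o(\log^{-2}n)$. Chebyshev's inequality finishes the proof. ∎

From now on the assumptions of Theorem 4 are in force. Take $W$ and $T_i$ from Lemma 3 with $w_i=1$, and take $Z$ from (13). Let $T(t)$ interpolate $T(i/n)=T_i$ linearly.

**Lemma 6.** *Simultaneously for $0\le s<t\le1$,*
$$\hat\tau(t)-\hat\tau(s)-\{T(t)-T(s)\}\prec h^{-1/4}\max\{n(t-s),h\}.\tag{15}$$
*Also $\hat\tau(t_i)-\hat\tau(t_{i-1})\prec1$. W.o.p., $T(t)-T(s)$ lies between $c_0n(t-s)/2$ and $2C_0n(t-s)$ whenever $n(t-s)\ge h^{1/2}$. The same holds for $\hat\tau$ whenever $n(t-s)\ge h^{7/8}$.*

*Proof.* Let $Y_l$ be the sum of the $D_i$ over block $l$. The residual sign at $i$ differs from $\psi_i$ only if $|e_i|\le|\tilde P_{t_i}(t_i)-Q(t_i)|$. Lemmas 1 and 2(i) and (8) therefore give
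$$\hat Y_l-Y_l\prec1+m(ng)^{-1/2}=O(1).$$
For a block of length $m'\le m$ we have $Y_l\prec\sqrt{m'}$. This gives the bound on single steps of $\hat\tau$, and also $\hat Y_l^2-Y_l^2\prec\sqrt m$.

The differences between $Y_l^2$ and the block sums of $v_i$ are martingale differences with norms $O(m)$. Hence, over a run of blocks containing $k$ indices,
$$\sum\hat Y_l^2-\sum v_i\prec km^{-1/2}+(km)^{1/2}+m.$$
Partial blocks contribute $O_\prec(m)$. Since $m=\lceil\sqrt h\rceil$, Lemma 3 now yields (15). The last two assertions follow from (C3), Lemma 3 and (15). ∎

Let $\hat Z(t)$ be the sum in (7) at $y=Q(t)$, divided by $\sqrt{\phi h}$.

**Lemma 7.** $\displaystyle\sup_{t\in\hat{\mathcal T}_n}|\hat Z(t)-Z(T(t)/h)|\prec n^{-\iota/8}.$

*Proof.* By Lemma 6, w.o.p. $w_i(t)\ne0$ implies $|t_i-t|\le Cb$. At $y=Q(t)$, the argument of $\psi$ in (7) is $e_i+r_i(t)$, where
$$r_i(t)=(Q-\tilde P_t)(t_i)-(Q-\tilde P_t)(t).$$
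For $|t_i-t|\le Cb$, Taylor's formula and Lemma 2(i) give
$$r_i(t)\prec b^r+(ng)^{-1/2}b/g\le2h^{-1/2}(b/g)^{3/2}\le2h^{-1/2}n^{-\iota}.\tag{16}$$
By Lemma 1, dropping $r_i(t)$ changes $O_\prec(1+\sqrt h\,n^{-\iota})$ signs in each window. It remains to treat $\sum w_i(t)\psi_i$.

For $|x|\le1$, let $k$ be the number of $i\le n$ with $\hat\tau(t_i)\le\hat\tau(t)+hx$. Since $t\in\hat{\mathcal T}_n$, Lemma 6 gives $\hat\tau(t_k)=\hat\tau(t)+hx+O_\prec(1)$ and, w.o.p., $|k-nt|\le Ch$. By (15), $T_k=T(t)+hx+O_\prec(h^{3/4})$. Hence, by (8) and the modulus of continuity of $W$,
$$S_k=W(T(t)+hx)+O_\prec(h^{3/8}).$$
Insert this in (9), and use $h\ge n^\iota$. ∎

The argument is pathwise, so the weights need not be predictable. It also uses only local increments of $\hat\tau$. The global discrepancy between $\hat\tau$ and $T$ may be much larger than $h$.

**Proof of Theorem 4.** All limits below are uniform over $\mathcal P_n$.

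*Step 1: an adapted substitute for $d(t)$.* Define
$$\ell(y)=n^{-1}\#\{1\le i\le n:T_i\le hy\},\qquad d^*(y)=\ell(y)-\ell(y-a),\qquad y_*=T_n/h.$$
The variable $\ell(y)$ is $\mathcal G_{hy}$-measurable. By Lemma 6, w.o.p. $y_*\le C/b$ and
$$|\ell(y)-\ell(y')|\le Cb(|y-y'|+h^{-1/2}),\qquad|\ell(T(t)/h)-t|\le Cbh^{-1/2}.\tag{17}$$
The same lemma shows that w.o.p. $cb\le d(t)\le Cab$ on $\hat{\mathcal T}_n$, and that the image of $\hat{\mathcal T}_n$ under $t\mapsto T(t)/h$ contains $[2,y_*-2]$.

Suppose $y=T(t)/h\ge2a$, and put $s=t-d(t)$. Then w.o.p. $\hat\tau(t)-\hat\tau(s)=ah$, so $d(t)\ge cab$. By (15), $T(t)-T(s)=ah+O_\prec(ah^{3/4})$. Thus (17) gives, w.o.p. and uniformly in such $t$,
$$d^*(y')=(1+o(1))\,d(t)\qquad\text{whenever }|y'-y|\le a_0.\tag{18}$$

*Step 2: a product martingale.* Let $k_*=\lceil C_1/(a_0b)\rceil$. For $0\le k\le k_*$ put
$$J_k=[ka_0+1,(k+1)a_0-1],\qquad d_k=\min\{d^*(ka_0),C_1ab\}.$$
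Choose $C_1$ so large that w.o.p. no $d_k$ is truncated and $k_*a_0\ge y_*+2a$. The function $\ell$ increases from $0$ to $1$, and $a=a_0^2$. Telescoping therefore gives
$$\sum_kd_k\le a_0\ \text{ always},\qquad\sum_kd_k=a_0\ \text{ w.o.p.}\tag{19}$$
For fixed $\gamma'>0$ define
$$A_k=\{\lambda(Z(y))\ge\gamma'd_k/a\text{ for all }y\in J_k\},\qquad E(\gamma')=\bigcap_kA_k.$$
The variable $d_k$ is $\mathcal G_{ka_0h}$-measurable. The restriction of $Z$ to $J_k$ is independent of this $\sigma$-field and is $\mathcal G_{(k+1)a_0h}$-measurable. Since $d_k/a_0\le C_1a_0b\to0$, Lemma 4 yields
$$\Pi_k:=\mathbb P(A_k^c\mid\mathcal G_{ka_0h})=(1+o(1))\gamma'd_k/a_0,$$
where the $o(1)$ is bounded by a deterministic null sequence. Successive conditioning gives
$$\mathbb E\Big[I\{E(\gamma')\}\prod_k(1-\Pi_k)^{-1}\Big]=1.$$
By (19), the product is bounded, and w.o.p. it equals $e^{\gamma'}+o(1)$. Hence
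$$\mathbb P\{E(\gamma')\}\to e^{-\gamma'}.\tag{20}$$

*Step 3: gaps and ends.* Let
$$\mathcal B=[0,2a]\ \cup\ [y_*-2,y_*+2a]\ \cup\bigcup_{k=1}^{k_*+1}[ka_0-1,ka_0+1].$$
We claim that, for every fixed $C_2$,
$$\mathbb P\{\lambda(Z(y))\ge C_2b\text{ for all }y\in\mathcal B\}\to1.\tag{21}$$
By Lemma 4, the inequality fails on a given unit interval with probability $O(b)$. The first and third parts of $\mathcal B$ thus contribute $O(ab+1/a_0)=o(1)$.

For the second part put $y_0=T_{n-\lceil ah\rceil}/h$. By Lemma 6, w.o.p. this part lies in $[y_0+1,y_0+Ca]$. Since $hy_0$ is a stopping time, $(Z(y_0+y))_{y\ge1}$ has the law of $(Z(y))_{y\ge1}$. Its contribution is therefore $O(ab)$, and (21) follows.

*Step 4: coverage.* W.o.p. the logarithm defining $u(t)$ is positive. Then $Q(t)\in\mathcal I(t)$ if and only if
$$\lambda(\hat Z(t))\ge\gamma d(t)/a.\tag{22}$$
By Lemma 7 and the bound $\sup_{[0,C/b]}|Z|\prec1$, we have $\lambda(\hat Z(t))=(1+o(1))\lambda(Z(T(t)/h))$, w.o.p. and uniformly on $\hat{\mathcal T}_n$.

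Fix $\epsilon\in(0,1)$ and take $C_2$ large. On the event in (21), both (22) and the inequalities defining $E(\gamma(1\pm\epsilon))$ hold at points of $\mathcal B$. At points $y>y_*+2a$ of $J_k$ we have $d_k=0$, so there is no constraint. Every other relevant point lies in some $J_k$ and in $(2a,y_*-2)$, and so equals $T(t)/h$ for some $t\in\hat{\mathcal T}_n$. There $d_k/d(t)\to1$ by (18). Hence, outside an event of vanishing probability,
$$E(\gamma(1+\epsilon))\subset\{Q(t)\in\mathcal I(t)\text{ for all }t\in\hat{\mathcal T}_n\}\subset E(\gamma(1-\epsilon)).$$
Apply (20) and let $\epsilon\downarrow0$. The coverage tends to $e^{-\gamma}=1-\beta$.

*Step 5: domain and width.* Lemma 6 gives $\hat{\mathcal T}_n\supset[Cb,1-Cb]$. It also shows that, for each $t\in\hat{\mathcal T}_n$, we have $w_i(t)\ge c$ on an interval of at least $ch$ indices. With probability tending to one, $|\hat Z(t)|+u(t)\le C\sqrt{\log n}$ on $\hat{\mathcal T}_n$.

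Let $\delta=C_3(\log n/h)^{1/2}$. By (16), w.o.p. $|r_i(t)|\le\delta/4$ whenever $w_i(t)\ne0$. Moving $y$ from $Q(t)$ to $Q(t)+\delta$ therefore lowers the sum in (7) by at least
$$\sum_iw_i(t)I\{\delta/4<e_i\le3\delta/4\}\ge ch\delta,$$
where the inequality holds w.o.p. by (C1) and Lemma 1. For large $C_3$, this excludes every $y\ge Q(t)+\delta$ from $\mathcal I(t)$. The same argument excludes $y\le Q(t)-\delta$. ∎
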